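\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmpt}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\En}{\mathscr E}
\newcommand{\V}{\mathbb V}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathbb G}
\newcommand{\D}{\operatorname{D}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\PT}{\operatorname{PT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constrained Sinkhorn Geodesics and $\sqrt n$-Inference\\ without Positive Densities}
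\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian of the Sinkhorn divergence induces a geodesic distance $d_S$ between probability measures. Saidi, Gunsilius and Mena proved $\sqrt n$-limit theorems for this distance and its geodesics when the cost has finite Sobolev smoothness and the population geodesic is unique, is nonconjugate, and has a density bounded away from zero. For the distance we remove all of these hypotheses. On any compact metric space, for any continuous cost with a positive definite universal kernel (including the quadratic cost), and for any two measures, the plug-in estimator of $d_S^2$ has a $\sqrt n$-limit. This limit is a minimum of Gaussian variables indexed by the minimizing geodesics. It is Gaussian for almost every pair of measures, but not for every pair. When the reproducing kernel Hilbert space is an algebra, we also treat the empirical minimizing geodesic, which consists of probability measures. On an open set of pairs containing the diagonal and all previously covered pairs, it converges at rate $n^{-1/2}$. At almost every such pair it has a Gaussian limit, and the bootstrap is consistent. No density is required. Finally, for the Mat\'ern-$3/2$ kernel on an interval, we show that the earlier hypotheses fail at almost every pair.
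\end{abstract}

\section{Introduction}

Entropic optimal transport (EOT) replaces the Kantorovich problem by a strictly convex one that is cheaper to solve and easier to estimate from samples \cite{Cut,MNW}. Subtracting its self-transport terms gives the Sinkhorn divergence \cite{GPC}. Lavenant, Luckhardt, Mordant, Schmitzer and Tamanini \cite{LLMST} took the Hessian of this divergence as a metric tensor and obtained a geodesic distance $d_S$ on the probability measures over a compact space $X$. The first limit theory for this geometry is due to Saidi, Gunsilius and Mena \cite{SGM}. Their main theorem gives Gaussian limits and bootstrap consistency for estimators of the geodesic, the logarithmic map and the squared distance between two measures $\mu$ and $\nu$.

That theorem has three groups of hypotheses. First, $X$ is a ball in $\mathbb R^d$ and the kernel $e^{-c/\varepsilon}$ generates a Sobolev space of integer order larger than $d$. This excludes both $c=|x-y|^2$ and $c=|x-y|$. Second, the minimizing geodesic is unique and its endpoints are nonconjugate. Third, the measures along this geodesic have Lebesgue densities bounded below. The third hypothesis makes the nonnegativity constraint inactive, so that the geodesic solves an ODE. The estimated geodesic in \cite{SGM} is defined by the same ODE and need not consist of measures.

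In this paper we keep the constraint. Our first main result is that for \emph{every} cost for which $d_S$ is defined and \emph{every} pair $(\mu,\nu)$,
\[
\sqrt n\big(d_S^2(\widehat\mu_n,\widehat\nu_n)-d_S^2(\mu,\nu)\big)\rightsquigarrow
\min_{\beta}\big\{\G_\nu(\varphi_1^\beta)-\G_\mu(\varphi_0^\beta)\big\}.
\]
The minimum runs over the minimizing geodesics from $\mu$ to $\nu$. The potentials $\varphi^\beta_0,\varphi^\beta_1$ are explicit functions of the endpoint velocities, and $\G_\mu,\G_\nu$ are independent Brownian bridges. Our second main result is a limit theorem for the minimizing geodesic between the empirical measures, in which the constraint may be active along the population geodesic.

\medskip
\noindent\emph{Contributions.} The results are of three kinds.
\begin{enumerate}
\item \emph{Analytical:} For every admissible cost, minimizing geodesics are continuously differentiable up to their endpoints (Theorem~\ref{thm:C1}), and $d_S^2$ has a first variation at every pair (Theorem~\ref{thm:variation}). When the reproducing kernel Hilbert space (RKHS) is an algebra, geodesics are locally Lipschitz functions of their endpoints on an open set of \emph{regular} pairs (Theorem~\ref{thm:stability}). This set contains all sufficiently close pairs and all pairs covered by \cite{SGM}. For a Mat\'ern kernel whose length scale is large relative to $X$, it contains every pair.

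\item \emph{Statistical:} Theorem~\ref{thm:distance} gives the limit above, characterizes when it is Gaussian, and provides a resampling scheme that is always consistent. Theorem~\ref{thm:geodesic} treats the empirical minimizing geodesic, parallel transport along it, and its initial velocity tested against RKHS functions. It gives the rate $n^{-1/2}$ at every regular pair, and Gaussian limits with bootstrap consistency at almost every regular pair. It contains the main theorem of \cite{SGM} as a special case.

\item \emph{Sharpness:} The limit for the distance can fail to be Gaussian (Proposition~\ref{prop:nongaussian}). Moreover, an active constraint can be the typical case. In the simplest model allowed by \cite{SGM}, the hypotheses of that paper fail at almost every pair (Proposition~\ref{prop:matern}).
\end{enumerate}

\noindent\emph{Outline of the paper.} Section~\ref{sec:geometry} turns the geodesic problem into a minimization over a convex set and derives regularity and stability. Section~\ref{sec:limits} contains the linearizations, the limit theorems and the two examples. The longer proofs are in the appendices.

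\subsection{Related Work}

\emph{Sinkhorn Geometry.} The distance, its spherical parameterization and the existence of minimizers come from \cite{LLMST}. Continuity estimates for the tensor and convergent discretizations are proved in \cite{LLS}. Levi-Civita connections are constructed in \cite{SGM} and, for positive Sobolev densities on closed manifolds, in \cite{Nav}. We borrow three ideas from \cite{SGM}: the smooth extension of the tensor when the RKHS is an algebra, the formula for its derivative, and the use of exponential reweighting to move the endpoints of a curve of measures.

\medskip
\emph{Statistical Inference for Transport.} Limit theorems for EOT costs and potentials appear in \cite{MNW,GKRS} and, without smoothness of the cost, in \cite{GSH}. They concern a static convex problem, whereas the action defining $d_S$ is not convex in general \cite{LLMST}. Extrema of Gaussian variables are familiar as limits in unregularized transport \cite{SM}. Using small resamples for directionally differentiable functionals goes back at least to \cite{Dum}.

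\medskip
\emph{Obstacle Problems.} Geodesics around smooth finite-dimensional obstacles are $C^1$; see \cite{ABB}. Our first variation argument adapts the corner-cutting argument of metric geometry \cite{BBI}, and the stability proof uses Stampacchia's truncation method \cite{Sta}. Differentiability of solutions to variational inequalities is usually derived from polyhedricity \cite{Mig}, which can fail in dual spaces \cite{CW}. We use the Rademacher theorem of Aronszajn and Phelps \cite{Aro,Phe} instead.

\subsection{Notation}

We write $\cP(X)$ for the probability measures on $X$ with the narrow topology, and $\sigma(f)=\int f\,d\sigma$. The symbols $\ip\cdot\cdot$ and $\|\cdot\|$ refer to the RKHS $\cH$ defined below, and $\mathcal L(\cH)$ is its space of bounded operators. The spaces $C^1$, $H^1$ and $H^1_0$ consist of curves $[0,1]\to\cH$. We let $\V$ be the Banach space of continuous curves that are locally $H^1$ on $(0,1)$ and have finite norm
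\[
\|w\|_\V=\|w\|_\infty+[w],\qquad \|w\|_\infty=\sup_t\|w_t\|,\qquad [w]^2=\int_0^1t(1-t)\|\dot w_t\|^2\,dt.
\]
Weak convergence is written $\rightsquigarrow$, and weak convergence given the data, in outer probability, is written $\rightsquigarrow_B$. Expectations are outer expectations where necessary.

For $u\in C(X)$ put $\mu^u=e^u\mu/\mu(e^u)$. A subset of a separable Banach space is \emph{Gaussian null} if it has outer measure zero for every Gaussian measure with full support.

\begin{defn}[Almost every pair]\label{def:negligible}
A set $\mathcal N\subset\cP(X)^2$ is \emph{negligible} if, for every $(\mu,\nu)\in\cP(X)^2$, the set $\{(u,v)\in C(X)^2:(\mu^u,\nu^v)\in\mathcal N\}$ is Gaussian null. A property holds for \emph{almost every pair} if it holds outside a negligible set.
\end{defn}

Thus a negligible set has probability zero under every fully supported Gaussian prior on the two log-densities, whatever the reference measures are. These may be discrete, singular or absolutely continuous. In particular, the complement of a negligible set is dense in total variation.

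\subsection{Preliminaries}

The following assumption is the setting of \cite{LLMST}, and it is in force throughout. We impose no sign on $c$, since adding a constant to $c$ does not change $d_S$.

\begin{asmpt}[Standing assumption]\label{as:standing}
$X$ is a compact metric space, $\varepsilon>0$, and $c$ is a continuous symmetric cost. The kernel $k=e^{-c/\varepsilon}$ is positive definite, and its RKHS $\cH$ is dense in $C(X)$.
\end{asmpt}

Let $H_c:\cH^*\to\cH$ be the Riesz map. On signed measures it is injective and given by $H_c\sigma=\int k(x,\cdot)\,d\sigma(x)$. Define
\[
\cC=\{H_c\alpha:\alpha\text{ a nonzero finite nonnegative measure}\},\qquad \cB=\{b\in\cC:\|b\|=1\}.
\]
The set $\cC$ is convex. If $f_{\mu,\mu}$ is the symmetric Schr\"odinger potential of $\mu$, then $B_\mu=e^{-f_{\mu,\mu}/\varepsilon}$ satisfies
\begin{equation}\label{eq:schrodinger}
B_\mu=H_c(\mu/B_\mu),\qquad \|B_\mu\|=1.
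\end{equation}
Hence $k_{\min}/\sqrt{k_{\max}}\le B_\mu\le\sqrt{k_{\max}}$, where $k_{\min}$ and $k_{\max}$ are the extreme values of $k$. Let $K_\mu$ be the Markov operator on $L^2(\mu)$ with kernel $k(x,y)/(B_\mu(x)B_\mu(y))$. For $v\perp B_\mu$ the metric tensor is
\[
\tilde{\mathbf g}_\mu(v,v)=\frac\varepsilon2\Big(\|v\|^2+2\ip{v/B_\mu}{(\id-K_\mu)^{-1}(v/B_\mu)}_{L^2(\mu)}\Big),
\]
where the inverse acts on mean-zero functions. Then $d_S^2(\mu,\nu)$ is the infimum of $\int_0^1\tilde{\mathbf g}_{\mu_t}(\dot\beta_t,\dot\beta_t)\,dt$ over the $H^1$ curves $\beta_t=B_{\mu_t}$ from $B_\mu$ to $B_\nu$.

\begin{thm}[{\cite[Theorems 4.8, 5.2 and 5.4]{LLMST}}]\label{thm:LLMST}
The map $\mu\mapsto B_\mu$ is a homeomorphism from $\cP(X)$ onto $\cB$, which is norm compact. The function $d_S$ is a metric, $d_S(\mu,\nu)\asymp\|B_\mu-B_\nu\|$ uniformly, and the infimum defining $d_S$ is attained.
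\end{thm}

In this paper a \emph{geodesic} is always such a minimizer $\beta$, and $\cG(\mu,\nu)$ is the set of geodesics from $B_\mu$ to $B_\nu$. We will often use that bounded subsets of $\cH$ are relatively compact in $C(X)$, and that narrow convergence is uniform on compact subsets of $C(X)$.

\section{Constrained Sinkhorn Geometry}\label{sec:geometry}

We first extend the metric from $\cB$ to the cone $\cC$. Convex combinations of curves, and curves with added mass, then become admissible competitors. The proofs for this section are in Appendix~\ref{app:geometry}.

\subsection{The Metric on the Cone}

For $b=H_c\alpha\in\cC$ define self-adjoint operators on $\cH$ by
\begin{equation}\label{eq:operators}
\begin{gathered}
\ip{T_bv}{w}=\int\frac{vw}{b}\,d\alpha,\qquad J_b=T_b-\frac{b\otimes b}{\|b\|^2},\\
R_b=(\id-J_b)^{-1},\qquad G_b=\frac{\varepsilon}{2\|b\|^2}(2R_b-\id).
\end{gathered}
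\end{equation}
Note that $T_bb=b$, so $J_bb=0$ and all four operators commute and preserve $b^\perp$. Put $q=1-k_{\min}/k_{\max}$ and
\[
\En(\gamma)=\int_0^1\ip{G_{\gamma_t}\dot\gamma_t}{\dot\gamma_t}\,dt.
\]

\begin{lemma}[Cone formulation]\label{lem:cone}
We have $0\le J_b\le q\id$, and the operators \eqref{eq:operators} are continuous on $\cC$ in operator norm. If $b=B_\mu$ and $v\perp b$, then $\ip{G_bv}{v}=\tilde{\mathbf g}_\mu(v,v)$. For every $\cC$-valued $\gamma\in H^1$,
\begin{equation}\label{eq:product}
\En(\gamma)=\En\big(\gamma/\|\gamma\|\big)+\frac\varepsilon2\int_0^1\Big(\frac{d}{dt}\log\|\gamma_t\|\Big)^2dt.
\end{equation}
In particular, a geodesic minimizes $\En$ among all $\cC$-valued $H^1$ curves with its endpoints.
\end{lemma}

\subsection{Regularity of Geodesics}

Under Assumption~\ref{as:standing} alone we have no geodesic equation. We can still add mass to a geodesic, and the resulting one-sided optimality condition is enough for the next result.

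\begin{thm}[$C^1$ regularity]\label{thm:C1}
Every geodesic belongs to $C^1$. The set of all geodesics, with arbitrary endpoints, is compact in $C^1$.
\end{thm}

A geodesic $\beta_t=B_{\mu_t}$ therefore has an initial velocity $\dot\beta_0$, which plays the role of $\log_{\mu_0}(\mu_1)$. For all $t\in[0,1]$ we set
\begin{equation}\label{eq:potentials}
\alpha_t=\mu_t/\beta_t,\qquad p_t=2G_{\beta_t}\dot\beta_t,\qquad \xi_t=R_{\beta_t}\dot\beta_t,\qquad \varphi_t^\beta=\varepsilon\,\xi_t/\beta_t.
\end{equation}
The vectors $p_t$ and $\xi_t$ are orthogonal to $\beta_t$. Hence the \emph{potential} $\varphi^\beta_t$ has mean zero under $\mu_t$.

\subsection{Regular Pairs and Stability}

Our quantitative results for geodesics, unlike those for the distance, need a further assumption.

\begin{asmpt}[Algebra]\label{as:algebra}
$\cH$ is closed under products, with $\|fg\|\le C_\cH\|f\|\|g\|$, and $1/f\in\cH$ for every strictly positive $f\in\cH$.
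\end{asmpt}

This holds when $X$ is finite. It also holds on every compact $X\subset\mathbb R^d$ for a \emph{Sobolev kernel} $k(x,y)=\kappa(x-y)$, by which we mean that $\kappa>0$ and $\widehat\kappa(\omega)\asymp(1+|\omega|^2)^{-s}$ for some real $s>d/2$. Indeed, $\cH$ then consists of the restrictions of $H^s(\mathbb R^d)$, an algebra that is stable under composition with smooth functions vanishing at zero \cite[Section 2.8]{BCD}. All Mat\'ern kernels are included, and so is the cost $|x-y|$.

Under Assumption~\ref{as:algebra} we follow \cite{SGM} and extend \eqref{eq:operators} by $\ip{T_bv}{w}=\ip{b}{vw/b}$ to the open cone
\[
U=\{b\in\cH:\min b>0,\ \|J_b\|_{\rm op}<1\}\supset\cC .
\]
On $U$, the tensor $G$ is a smooth Riemannian metric and \eqref{eq:product} remains valid. Expanding $1/b$ and $R_b$ in Neumann series shows that $G/\varepsilon$, its inverse and each of its derivatives are bounded on a $\delta$-neighborhood of $\cB$. Both $\delta$ and these bounds depend only on upper bounds for
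\begin{equation}\label{eq:constants}
C_\cH,\qquad \sup_{b\in\cB}\|1/b\|,\qquad (1-q)^{-1}.
\end{equation}
The energy is smooth on the open set of $U$-valued $H^1$ curves.

\begin{defn}[Regular pairs and interior geodesics]
A pair $(\mu,\nu)$ is \emph{regular} if it has a unique geodesic $\beta$ and $\D^2\En(\beta)$ is coercive on $H^1_0$. The set of regular pairs is denoted by $\cR$. A geodesic $\beta_t=B_{\mu_t}$ is \emph{interior} if there is a nonnegative measure $\varrho$ with support $X$ such that $\mu_t\ge\varrho$ for all $t\in[0,1]$.
\end{defn}

Recall from \cite{SGM} that the endpoints of a solution $\beta$ of the geodesic equation on the unit sphere of $U$ are \emph{nonconjugate} if the derivative of the final point with respect to the initial velocity is an isomorphism $\beta_0^\perp\to\beta_1^\perp$.

\begin{prop}[Supply of regular pairs]\label{prop:regular}
Under Assumption~\ref{as:algebra}, the set $\cR$ is open, and the following hold.
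\begin{enumerate}
\item[(i)] There is $r_0>0$, depending only on upper bounds for \eqref{eq:constants}, such that every pair with $\|B_\mu-B_\nu\|<r_0$ is regular.
\item[(ii)] For each Sobolev kernel there is $\ell_0>0$ such that $\cR=\cP(X)^2$ whenever $\operatorname{diam}X\le\ell_0$.
\item[(iii)] A pair whose geodesic is unique and interior, with nonconjugate endpoints, is regular.
\end{enumerate}
\end{prop}

By scaling, (ii) applies to $c=|x-y|$ whenever $\varepsilon\ge C_d\operatorname{diam}X$. Part (iii), with $\varrho$ a multiple of Lebesgue measure, covers every pair to which the main theorem of \cite{SGM} applies.

\begin{thm}[Lipschitz stability]\label{thm:stability}
Under Assumption~\ref{as:algebra}, every regular pair has a neighborhood in $\cR$ and a constant $C$ such that the geodesics $\beta',\beta''$ of any two pairs in that neighborhood satisfy
\[
\|\beta''-\beta'\|_\V\le C\big(\|\beta''_0-\beta'_0\|+\|\beta''_1-\beta'_1\|\big).
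\]
\end{thm}

\section{Limit Theorems via Constrained Linearization}\label{sec:limits}

We now linearize the distance and the geodesic in the two measures, and then apply the delta method. Deferred proofs are in Appendix~\ref{app:limits}.

\medskip
\emph{The Empirical Process.} Let $\cH_\mu=\{f/B_\mu:f\in\cH\}$, with the norm inherited from $\cH$. Its dual norm is $\|\sigma\|_\mu=\|H_c(\sigma/B_\mu)\|$. Let $\T_\mu$ be the closure of $\{(f-\mu(f))\mu:f\in\cH\}$ in $\cH_\mu^*$. By density of $\cH$ we may equally take $f\in C(X)$. Concentrating $f\mu$ near a point then shows that $\delta_x-\mu\in\T_\mu$ for every $x\in\operatorname{supp}\mu$.

Let $\widehat\mu_n$ be the empirical measure of $n$ independent draws from $\mu$. Then $\widehat\mu_n-\mu$ is an average of bounded, centered, independent vectors in the separable Hilbert space $\T_\mu$. Consequently
\begin{equation}\label{eq:empirical}
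\mathbb E\|\widehat\mu_n-\mu\|_\mu^2\le\frac{(k_{\max}/k_{\min})^2}{n},\qquad
\sqrt n(\widehat\mu_n-\mu)\rightsquigarrow\G_\mu\quad\text{in }\T_\mu,
\end{equation}
where $\G_\mu$ is centered Gaussian with $\operatorname{Var}\G_\mu(f)=\operatorname{Var}_\mu f$. If $\widehat\mu^B_m$ is the empirical measure of $m$ draws from $\widehat\mu_n$ and $m=m_n\to\infty$, then $\sqrt m(\widehat\mu^B_m-\widehat\mu_n)\rightsquigarrow_B\G_\mu$ \cite[Theorem 3.6.3]{vdVW}. The sample and resample for $\nu$ are drawn independently of those for $\mu$.

\subsection{Sinkhorn Distance}

The derivative in the next lemma was computed along curves in \cite{LLMST}. We need it in the Fr\'echet sense.

\begin{lemma}[Change of variables]\label{lem:B}
For all $\mu,\mu'$ we have $\|B_{\mu'}-B_\mu\|\le\|\mu'-\mu\|_\mu$. For fixed $\mu$, as $\|\mu'-\mu\|_\mu\to0$,
\[
B_{\mu'}-B_\mu=(\id+T_{B_\mu})^{-1}H_c\big((\mu'-\mu)/B_\mu\big)+o(\|\mu'-\mu\|_\mu).
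\]
\end{lemma}

\begin{proof}
Write $b=B_\mu$ and $b'=B_{\mu'}$, and define $\ip{T'v}{w}=\int vw/(bb')\,d\mu'$. Subtracting the two equations \eqref{eq:schrodinger} gives
\[
(\id+T')(b'-b)=H_c\big((\mu'-\mu)/b\big).
\]
Since $T'\ge0$, the inequality follows. If $\|\mu'-\mu\|_\mu\to0$, then $b'\to b$ uniformly and $\mu'\to\mu$ narrowly. Products of two unit vectors of $\cH$ form a relatively compact subset of $C(X)$, so $T'\to T_b$ in operator norm.
\end{proof}

\begin{thm}[First variation at every pair]\label{thm:variation}
For $(\mu,\nu)\in\cP(X)^2$ and $(\sigma_0,\sigma_1)\in\cH_\mu^*\times\cH_\nu^*$, define
\[
\Lambda(\sigma_0,\sigma_1)=\min_{\beta\in\cG(\mu,\nu)}\big\{\sigma_1(\varphi_1^\beta)-\sigma_0(\varphi_0^\beta)\big\}.
\]
Then, as $(\mu',\nu')\to(\mu,\nu)$,
\[
d_S^2(\mu',\nu')-d_S^2(\mu,\nu)=\Lambda(\mu'-\mu,\nu'-\nu)+o\big(\|\mu'-\mu\|_\mu+\|\nu'-\nu\|_\nu\big).
\]
\end{thm}

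\begin{proof}
Let $\beta$ be any geodesic and $E$ its energy. Put $w_0=B_{\mu'}-\beta_0$, $w_1=B_{\nu'}-\beta_1$ and $r=\|w_0\|+\|w_1\|$. We claim that
\begin{equation}\label{eq:upper}
d_S^2(\mu',\nu')\le E+\ip{p_1}{w_1}-\ip{p_0}{w_0}+o(r),
\end{equation}
uniformly over all geodesics $\beta$, whatever their endpoints.

Fix $N\ge1$ and let $\tau=Nr<1/2$. Replace $\beta$ on $[0,\tau]$ by the segment from $B_{\mu'}$ to $\beta_\tau$, and on $[1-\tau,1]$ by the segment from $\beta_{1-\tau}$ to $B_{\nu'}$. The new curve is a competitor by Lemma~\ref{lem:cone}. On the first segment the velocity is $\dot\beta_0-w_0/\tau+o(1)$ and the metric is $G_{\beta_0}+o(1)$. Both errors are uniform, by Theorem~\ref{thm:C1} and by continuity of $G$ on the compact union of all segments with endpoints in $\cB$. The energy of the first segment is therefore
\[
\tau E-\ip{p_0}{w_0}+O(r/N)+o(Nr).
\]
Geodesics have constant speed, so the piece removed had energy $\tau E$. The last segment is treated in the same way. Since $N$ is arbitrary, \eqref{eq:upper} follows.

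Now let $(\mu^j,\nu^j)\to(\mu,\nu)$, with increments $w^j_0,w^j_1$ of total size $r_j$, and choose $\beta^j\in\cG(\mu^j,\nu^j)$. Every subsequence has a further subsequence along which $\beta^j$ converges in $C^1$ to some $\beta\in\cG(\mu,\nu)$. Applying \eqref{eq:upper} to $\beta^j$ with target $(\mu,\nu)$, and using $p^j_i\to p_i$, gives
\[
d_S^2(\mu^j,\nu^j)-d_S^2(\mu,\nu)\ge\ip{p_1}{w_1^j}-\ip{p_0}{w_0^j}-o(r_j).
\]
Together with \eqref{eq:upper}, this shows that the increment of $d_S^2$ equals
\[
\min_{\beta\in\cG(\mu,\nu)}\big\{\ip{p_1}{w_1}-\ip{p_0}{w_0}\big\}+o(r).
\]
Finally, $p_t=\varepsilon(\id+T_{\beta_t})\xi_t$, so $\ip{p_t}{(\id+T_{\beta_t})^{-1}H_c(\sigma/\beta_t)}=\sigma(\varphi_t^\beta)$. Lemma~\ref{lem:B} completes the proof.
\end{proof}

\subsection{The Geodesic}

For $(\mu,\nu)\in\cR$ write $\beta^{\mu,\nu}$ for the unique geodesic. The next theorem allows the constraint to be active on an arbitrary set of times and points.

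\begin{thm}[Linearization at almost every regular pair]\label{thm:ae}
Under Assumption~\ref{as:algebra}, at almost every $(\mu,\nu)\in\cR$ the map $(\mu',\nu')\mapsto\beta^{\mu',\nu'}\in\V$ is Hadamard differentiable tangentially to $\T_\mu\times\T_\nu$, with a bounded linear derivative.
\end{thm}

For interior geodesics there are no exceptional pairs, and the derivative is explicit. Call a $U$-valued curve $\gamma$ \emph{critical} if $\D\En(\gamma)$ vanishes on $H_0^1$. A \emph{Jacobi field} along it is a curve $Z\in H^1$ such that $\D^2\En(\gamma)[Z,\cdot]$ vanishes on $H^1_0$. By \eqref{eq:product}, $\log\|\gamma_t\|$ is affine along a critical curve. Critical curves with endpoints of unit norm are therefore exactly the solutions of the ambient geodesic equation of \cite{SGM}.

\begin{thm}[Linearization at interior geodesics]\label{thm:interior}
Let Assumption~\ref{as:algebra} hold, and let $(\mu,\nu)\in\cR$ have an interior geodesic $\beta$. For $(\mu',\nu')$ near $(\mu,\nu)$ there is a unique critical curve $\tilde\beta^{\mu',\nu'}$ near $\beta$ that joins $B_{\mu'}$ to $B_{\nu'}$. The maps
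\[
(\mu',\nu')\mapsto\tilde\beta^{\mu',\nu'}\in C^1\qquad\text{and}\qquad(\mu',\nu')\mapsto\beta^{\mu',\nu'}\in\V
\]
are Hadamard differentiable at $(\mu,\nu)$ tangentially to $\T_\mu\times\T_\nu$. Both derivatives send $(\sigma_0,\sigma_1)$ to the Jacobi field with $Z_i=(\id+T_{\beta_i})^{-1}H_c(\sigma_i/\beta_i)$ for $i=0,1$.
\end{thm}

\subsection{The Logarithmic Map and Parallel Transport}

The norm of $\V$ does not control $\dot\beta_0$. Among geodesics, however, it controls the signed measure $\dot\beta_0\,\mu_0$, that is, the logarithmic map tested against functions in $\cH$. It also controls the Levi-Civita parallel transport $\PT^\beta\in\mathcal L(\cH)$ of the metric $G$ along $\beta$. By \eqref{eq:product}, the restriction of $\PT^\beta$ to $\beta_0^\perp$ is the parallel transport of \cite{SGM}.

\begin{prop}\label{prop:log}
Let Assumption~\ref{as:algebra} hold, and put $\Xi(\beta)=(\dot\beta_0\,\mu_0,\PT^\beta)\in\cH^*\times\mathcal L(\cH)$. For every geodesic $\beta$ there is a bounded linear map $\Xi'$ on $\V$ such that
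\[
\Xi(\beta')-\Xi(\beta)=\Xi'(\beta'-\beta)+o(\|\beta'-\beta\|_\V)
\]
as the geodesic $\beta'$ tends to $\beta$ in $C^1$.
\end{prop}

\subsection{Central Limit Theorems}

Say that $(\mu,\nu)$ has \emph{unique potentials} if $(\varphi_0^\beta,\varphi_1^\beta)\in L^2(\mu)\times L^2(\nu)$ is the same for all $\beta\in\cG(\mu,\nu)$. This holds in particular when the geodesic is unique.

\begin{thm}[Limit theory for the distance]\label{thm:distance}
Under Assumption~\ref{as:standing} alone, for all $\mu,\nu\in\cP(X)$,
\[
\sqrt n\big(d_S^2(\widehat\mu_n,\widehat\nu_n)-d_S^2(\mu,\nu)\big)\rightsquigarrow
\mathbb Z^d:=\min_{\beta\in\cG(\mu,\nu)}\big\{\G_\nu(\varphi_1^\beta)-\G_\mu(\varphi_0^\beta)\big\}.
\]
Moreover, the following hold.
\begin{enumerate}
\item[(a)] $\mathbb Z^d$ is Gaussian, possibly degenerate, if and only if $(\mu,\nu)$ has unique potentials. In that case it is centered with variance $\int(\varphi_0^\beta)^2d\mu+\int(\varphi_1^\beta)^2d\nu$. The same expression, computed from the empirical measures and any geodesic between them, is a strongly consistent estimator of this variance.
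\item[(b)] Almost every pair has unique potentials.
\item[(c)] If $m\to\infty$ and $m/n\to0$, then $\sqrt m\big(d_S^2(\widehat\mu^B_m,\widehat\nu^B_m)-d_S^2(\widehat\mu_n,\widehat\nu_n)\big)\rightsquigarrow_B\mathbb Z^d$. If the potentials are unique, this also holds for $m=n$.
\end{enumerate}
\end{thm}

\begin{proof}
The map $\Lambda$ is Lipschitz and positively homogeneous. The limit therefore follows from Theorem~\ref{thm:variation} and \eqref{eq:empirical}.

(a) For $\theta=(\varphi_0,\varphi_1)$ with centered components, $W(\theta)=\G_\nu(\varphi_1)-\G_\mu(\varphi_0)$ has law $N(0,|\theta|^2)$, where $|\cdot|$ is the norm of $L^2(\mu)\times L^2(\nu)$. This gives the law when the potentials are unique. Almost surely, every subsequence of empirical geodesics has a further subsequence that converges in $C^1$ to an element of $\cG(\mu,\nu)$. The potentials then converge uniformly on $X$, which gives consistency.

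If the potentials are not unique, let $\theta_*$ be a pair of potentials of maximal norm, and let $\bar\theta$ be its average with a different pair. Then $|\bar\theta|<|\theta_*|$, while $\mathbb Z^d\le W(\theta_*)$ and $\mathbb Z^d\le W(\bar\theta)$. Suppose that $\mathbb Z^d$ is Gaussian. Comparing left tails shows that its standard deviation is at least $|\theta_*|$. Comparing right tails shows that it is at most $|\bar\theta|$, a contradiction.

(b) By Lemma~\ref{lem:B} and Theorem~\ref{thm:LLMST}, the map $(u,v)\mapsto d_S^2(\mu^u,\nu^v)$ is Lipschitz on $C(X)^2$. By Theorem~\ref{thm:rademacher}, it is G\^ateaux differentiable outside a Gaussian null set. By Theorem~\ref{thm:variation}, its one-sided derivative in the direction $(f,g)$ is
\[
\min_{\beta\in\cG(\mu^u,\nu^v)}\big\{\nu^v(g\varphi_1^\beta)-\mu^u(f\varphi_0^\beta)\big\}.
\]
At a point of differentiability this is odd in $(f,g)$, so the minimum equals the maximum. All geodesics then define the same functional on $C(X)^2$, and hence have the same potentials.

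(c) Put $\Delta=\sqrt m(\widehat\mu_n-\mu,\widehat\nu_n-\nu)$ and $\Delta^B=\sqrt m(\widehat\mu^B_m-\widehat\mu_n,\widehat\nu^B_m-\widehat\nu_n)$. By Theorem~\ref{thm:variation}, the bootstrap statistic is $\Lambda(\Delta^B+\Delta)-\Lambda(\Delta)+o_{\mathbb P}(1)$. If $m/n\to0$, then $\Delta=o_{\mathbb P}(1)$. If the potentials are unique, then $\Lambda$ is linear on $\T_\mu\times\T_\nu$. In either case the statistic is $\Lambda(\Delta^B)+o_{\mathbb P}(1)$, and $\Delta^B\rightsquigarrow_B(\G_\mu,\G_\nu)$.
\end{proof}

For the second theorem, choose any $\beta^{\mu,\nu}\in\cG(\mu,\nu)$ at pairs with several geodesics, and define
\[
\Theta(\mu,\nu)=\big(\beta^{\mu,\nu},\ \dot\beta_0^{\mu,\nu}\mu,\ \PT^{\beta^{\mu,\nu}},\ d_S^2(\mu,\nu)\big)\in\mathbb Y:=\V\times\cH^*\times\mathcal L(\cH)\times\mathbb R.
\]
Write $\widehat\Theta_n=\Theta(\widehat\mu_n,\widehat\nu_n)$ and $\widehat\Theta^B_n=\Theta(\widehat\mu^B_n,\widehat\nu^B_n)$.

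\begin{thm}[Limit theory for minimizing geodesics]\label{thm:geodesic}
Let Assumption~\ref{as:algebra} hold.
\begin{enumerate}
\item[(a)] At every regular pair, $\mathbb E\|\widehat\Theta_n-\Theta(\mu,\nu)\|_{\mathbb Y}^2\le C_{\mu,\nu}/n$ for all $n$.
\item[(b)] At almost every regular pair, and at every regular pair with an interior geodesic, there is a tight centered Gaussian element $\mathbb Z$ of $\mathbb Y$ such that
\[
\sqrt n\big(\widehat\Theta_n-\Theta(\mu,\nu)\big)\rightsquigarrow\mathbb Z,\qquad
\sqrt n\big(\widehat\Theta^B_n-\widehat\Theta_n\big)\rightsquigarrow_B\mathbb Z.
\]
\item[(c)] At a regular pair with an interior geodesic, \textup{(b)} holds jointly with the corresponding statements for $\tilde\beta_n=\tilde\beta^{\widehat\mu_n,\widehat\nu_n}$ in $C^1$. Furthermore,
\[
\|\tilde\beta_n-\beta^{\widehat\mu_n,\widehat\nu_n}\|_\V+\big|\En(\tilde\beta_n)-d_S^2(\widehat\mu_n,\widehat\nu_n)\big|=o_{\mathbb P}(n^{-1/2}).
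\]
\end{enumerate}
\end{thm}

\begin{proof}
As $(\mu',\nu')$ tends to a regular pair $(\mu,\nu)$, its geodesics tend to $\beta^{\mu,\nu}$ in $C^1$, by Theorem~\ref{thm:C1}. Theorems~\ref{thm:LLMST} and \ref{thm:stability}, Lemma~\ref{lem:B} and Proposition~\ref{prop:log} then give
\[
\|\Theta(\mu',\nu')-\Theta(\mu,\nu)\|_{\mathbb Y}\le C\big(\|\mu'-\mu\|_\mu+\|\nu'-\nu\|_\nu\big)
\]
in a neighborhood of $(\mu,\nu)$. Outside that neighborhood the right side is bounded below, and $\Theta$ is bounded. The inequality thus holds everywhere after enlarging $C$, and (a) follows from \eqref{eq:empirical}.

At the pairs in (b), $\Theta$ is Hadamard differentiable tangentially to $\T_\mu\times\T_\nu$ with a bounded linear derivative. This follows from Theorems~\ref{thm:variation}, \ref{thm:ae} and \ref{thm:interior} and Proposition~\ref{prop:log}. The delta method and its bootstrap version \cite[Theorems 3.9.4 and 3.9.11]{vdVW} give (b).

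For (c), append the components $\tilde\beta$ and $\En(\tilde\beta)$ to $\Theta$. They are defined with probability tending to one. The two curves have the same derivative $Z$ by Theorem~\ref{thm:interior}. Since $\beta$ is critical, $\D\En(\beta)[Z]=\ip{p_1}{Z_1}-\ip{p_0}{Z_0}$, which is also the derivative of $d_S^2$. The delta method applies again.
\end{proof}

\begin{rmk}[Comparison with \cite{SGM}]
The curve $\tilde\beta_n$, its initial velocity and its energy are the estimators of the geodesic, the logarithmic map and the squared distance used in \cite{SGM}. Part (c) and Proposition~\ref{prop:regular}(iii) therefore recover the main theorem of that paper. They also show that its possibly non-measure-valued curve is asymptotically equivalent to a curve of probability measures. In all cases covered by (b), the smooth map $b\mapsto b\,H_c^{-1}b$ transfers the limit to the interpolating probability measures, in $C([0,1];\cH^*)$.
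\end{rmk}

\subsection{Sharpness}

The minimum in Theorem~\ref{thm:distance} cannot be dropped, even under Assumption~\ref{as:algebra}.

\begin{prop}[A non-Gaussian limit]\label{prop:nongaussian}
There are a cost on a four-point space satisfying Assumption~\ref{as:standing} and two fully supported measures for which $\mathbb Z^d$ is not Gaussian.
\end{prop}

The next kernel satisfies the assumptions of \cite{SGM}, with $d=m=1$ and $s=2$ in the notation of that paper.

\begin{prop}[Interior geodesics can be exceptional]\label{prop:matern}
Let $X=[0,1]$ and $k(x,y)=(1+|x-y|)e^{-|x-y|}$. Every interior geodesic satisfies the Neumann condition $\partial_x\varphi^\beta_0(1)=0$. The set of regular pairs with an interior geodesic is negligible.
\end{prop}

In this model, by Proposition~\ref{prop:regular}(iii), the main theorem of \cite{SGM} applies only to a negligible set of pairs. Theorem~\ref{thm:distance} applies to all pairs, and Theorem~\ref{thm:geodesic}(b) applies to almost all pairs in the nonempty open set $\cR$.

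\section{Discussion}

Theorem~\ref{thm:distance} determines the $\sqrt n$-limit of the squared Sinkhorn distance in the full generality in which \cite{LLMST} defines it. The limit can be zero, for example when $\mu=\nu$, and we do not study the next order.

Our results for geodesics are less complete. They require the algebra property, so they do not cover the quadratic cost on a domain, and they require a regular pair. We do not know whether a limit law exists at the exceptional regular pairs, although the rate holds there. Without interiority we obtain the logarithmic map only after testing against $\cH$. This is too weak to extend the separate theorem of \cite{SGM} on parallel imputation.

\appendix

\section{Technical Tools}

\begin{thm}[Aronszajn and Phelps \cite{Aro,Phe}; see also {\cite[Chapter 6]{BL}}]\label{thm:rademacher}
A locally Lipschitz map from an open subset of a separable Banach space into a Hilbert space is G\^ateaux differentiable, with a bounded linear derivative, outside a Gaussian null set.
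\end{thm}

Let $\Phi$ be defined on a subset $D$ of a normed space. It is \emph{Hadamard differentiable} at $\theta\in D$ tangentially to a subspace $\T$ if there is a bounded linear map $\Phi'$ on $\T$ with the following property: whenever $\theta_j\in D$, $r_j\downarrow0$ and $(\theta_j-\theta)/r_j\to h\in\T$, we have $(\Phi(\theta_j)-\Phi(\theta))/r_j\to\Phi'h$.

\begin{lemma}\label{lem:dense}
Let $\Phi$ be Lipschitz near $\theta$, and let $\Phi'$ be bounded and linear on $\T$. Suppose that for each $h$ in a dense subset of $\T$ there is a curve $\theta^r=\theta+rh+o(r)$ in $D$ with $\Phi(\theta^r)=\Phi(\theta)+r\Phi'h+o(r)$ as $r\downarrow0$. Then $\Phi'$ is the Hadamard derivative of $\Phi$ tangentially to $\T$.
\end{lemma}

\begin{proof}
Let $(\theta_j-\theta)/r_j\to h'\in\T$, and compare $\theta_j$ with $\theta^{r_j}$. The upper limit of the distance from the difference quotient to $\Phi'h'$ is at most $(\operatorname{Lip}\Phi+\|\Phi'\|)\|h-h'\|$. This can be made arbitrarily small.
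\end{proof}

\section{Proofs for Section~\ref{sec:geometry}}\label{app:geometry}

\subsection{Proof of Lemma~\ref{lem:cone}}

The operators $T_b$ and $J_b$ are unchanged when $b$ is rescaled, so let $b=B_\mu$. Define $\iota:\cH\to L^2(\mu)$ by $\iota v=v/b$. Then $\iota^*\iota=T_b$ and $\iota\iota^*=K_\mu$. The map $\iota$ sends $b^\perp$ into the mean-zero functions, and $\iota^*$ sends these into $b^\perp$.

We use the Doeblin bound, as in \cite[Proposition 2.2]{Nav}. The kernel of $K_\mu$ is at least $1-q$. Subtracting this constant does not change the action on mean-zero functions, and leaves a symmetric nonnegative kernel with row integrals $q$. So $K_\mu$ has norm at most $q$ on mean-zero functions, and $0\le J_b\le q\id$. On $b^\perp$ we have $\iota^*(\id-K_\mu)^{-1}\iota=J_bR_b=R_b-\id$, which identifies $G_b$ with $\tilde{\mathbf g}_\mu$.

If $B_{\mu'}\to B_\mu$, then $\mu'/B_{\mu'}^2\to\mu/B_\mu^2$ narrowly, hence uniformly on products of two unit vectors of $\cH$. This gives continuity of $T$, and therefore of the other operators.

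Finally, write $\gamma=e^\rho\theta$ with $\|\theta_t\|=1$. Then $\dot\gamma=e^\rho(\dot\rho\theta+\dot\theta)$ and $G_\gamma=e^{-2\rho}G_\theta$. Since $G_\theta\theta=\frac\varepsilon2\theta$ and $\dot\theta\perp\theta$, we obtain \eqref{eq:product}. \qed

\subsection{Proof of Theorem~\ref{thm:C1}}

Let $\beta$ be a geodesic with energy $E$, and write $G_t=G_{\beta_t}$. The quantities \eqref{eq:potentials} are defined for almost every $t$. For $\zeta\in C_c^\infty(0,1)$, reparameterizing $\beta$ by the inverse of $t\mapsto t+r\zeta(t)$ gives the energy $\int\ip{G_t\dot\beta_t}{\dot\beta_t}/(1+r\dot\zeta)\,dt$. Differentiating at $r=0$ shows that
\begin{equation}\label{eq:speed}
\ip{G_t\dot\beta_t}{\dot\beta_t}=E\quad\text{for almost every }t.
\end{equation}
Since $G_t\ge\frac\varepsilon2\id$ and $d_S$ is bounded, $\|\dot\beta_t\|$ and $\|\xi_t\|$ are bounded uniformly over all geodesics.

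\medskip
\emph{The force.} Let $\sigma$ be a finite nonnegative measure. By \eqref{eq:operators}, the map $r\mapsto G_{\beta_t+rH_c\sigma}$ is continuously differentiable on $[0,1]$, with derivative bounded uniformly in $t$. We compute the derivative at zero using $\D R=R(\D J)R$. The rank-one part of $J$ contributes nothing, because $\xi_t\perp\beta_t$. The result is
\begin{equation}\label{eq:force}
\frac{d}{dr}\Big|_{r=0}\ip{G_{\beta_t+rH_c\sigma}\dot\beta_t}{\dot\beta_t}=\sigma(F_t),\qquad
F_t=\varepsilon\frac{\xi_t^2}{\beta_t}-\varepsilon H_c\Big(\frac{\xi_t^2}{\beta_t^2}\alpha_t\Big)-2E\beta_t.
\end{equation}
Since $H_c\alpha_t=\beta_t$, the first two terms cancel when integrated against $\alpha_t$. Thus $\alpha_t(F_t)=-2E$.

The functions $F_t$ of all geodesics lie in one compact set $\mathcal F\subset C(X)$. The map $b\mapsto H_c^{-1}b$ is uniformly continuous on $\cB$ for the seminorm $\sup_{f\in\mathcal F}|\sigma(f)|$, and $G$ is uniformly continuous on $\cB$. As geodesics are uniformly Lipschitz, there is a single nondecreasing function $\omega$, with $\omega(0+)=0$, such that
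\begin{equation}\label{eq:modulus}
|\alpha_s(F_t)+2E|+|\ip{G_s\dot\beta_t}{\dot\beta_t}-E|\le\omega(|t-s|)
\end{equation}
for every geodesic, every $s$ and almost every $t$.

\medskip
\emph{Adding mass.} Let $\zeta\ge0$ be Lipschitz and vanish at $0$ and $1$. For $r\ge0$ the curve $\beta+r\zeta H_c\sigma$ lies in $\cC$. By Lemma~\ref{lem:cone},
\[
\int_0^1\big(\dot\zeta(t)\,\sigma(p_t)+\zeta(t)\,\sigma(F_t)\big)\,dt\ge0.
\]
Let $s<t$ in $(0,1)$ be Lebesgue points of $p$ at which $\beta$ is differentiable and \eqref{eq:speed} holds. Letting $\zeta$ approach the indicator of $[s,t]$ gives
\[
\sigma(p_s)-\sigma(p_t)+\int_s^t\sigma(F_u)\,du\ge0\qquad\text{for every }\sigma\ge0.
\]
Take $\sigma=\alpha_t$, and then $\sigma=\alpha_s$. Write $\bar v=(\beta_t-\beta_s)/(t-s)$. Using $p_s\perp\beta_s$, $p_t\perp\beta_t$ and \eqref{eq:modulus}, we find
\[
\ip{p_s}{\bar v}\ge2E-\omega(t-s),\qquad \ip{p_t}{\bar v}\ge2E-\omega(t-s).
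\]
For $u\in\{s,t\}$, Jensen's inequality and \eqref{eq:modulus} give $\ip{G_u\bar v}{\bar v}\le E+\omega(t-s)$. Therefore
\[
\ip{G_u(\dot\beta_u-\bar v)}{\dot\beta_u-\bar v}=E-\ip{p_u}{\bar v}+\ip{G_u\bar v}{\bar v}\le2\omega(t-s),
\]
and so
\begin{equation}\label{eq:velocity}
\|\dot\beta_t-\dot\beta_s\|\le4\sqrt{\omega(t-s)/\varepsilon}.
\end{equation}
Hence $\dot\beta$ has a continuous version on $[0,1]$, with a modulus common to all geodesics.

\medskip
\emph{Compactness.} Geodesics are uniformly Lipschitz with values in the compact set $\cB$, so every sequence of them has a uniformly convergent subsequence. By \eqref{eq:velocity}, difference quotients approximate the derivatives uniformly along the sequence. The convergence therefore holds in $C^1$. The energies and the distances between the endpoints converge, so the limit is a geodesic. \qed

\subsection{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

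For a $C^1$ curve $\gamma$ near $\cB$, the second variation has the form
\begin{equation}\label{eq:hessian}
\D^2\En(\gamma)[w,z]=\int_0^1\big(\ip{A_t\dot w}{\dot z}+\ip{P_tw}{\dot z}+\ip{P_tz}{\dot w}+\ip{W_tw}{z}\big)\,dt.
\end{equation}
Here $A_t=2G_{\gamma_t}$, $\|P_t\|\le C\varepsilon\|\dot\gamma_t\|$ and $\|W_t\|\le C\varepsilon\|\dot\gamma_t\|^2$. We use the following observation twice. If $\D^2\En$ is coercive on $H^1_0$ along the segment between two geodesics with the same endpoints, then the two coincide. Otherwise their average, which lies in $\cC$, would have smaller energy.

\medskip
\emph{Openness.} Let $\beta$ be the geodesic of a regular pair. By continuity there is an $H^1$-ball $\cO$ around $\beta$ on which $\D^2\En$ is bounded and uniformly coercive on $H_0^1$. By Theorem~\ref{thm:C1} and uniqueness, all geodesics of nearby pairs lie in $\cO$. The observation shows that these pairs are regular. We keep the notation $\cO$ in the remaining proofs.

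\medskip
(i) Comparison with the straight segment, together with \eqref{eq:speed}, gives $\|\dot\beta\|_\infty\le C\|B_\mu-B_\nu\|$ for every $\beta\in\cG(\mu,\nu)$. Convex combinations of such geodesics obey the same bound, and so they stay near $\cB$ if $r_0$ is small. By the Poincar\'e inequality, the first term of \eqref{eq:hessian} then dominates the others on $H_0^1$. This gives coercivity, and the observation gives uniqueness.

\medskip
(ii) After a translation, $X$ lies in the closed unit ball $X_1$. The RKHS on $X$ is a quotient of the RKHS on $X_1$, and $B_\mu$ is the restriction of the corresponding function on $X_1$. Hence the quantities \eqref{eq:constants} are bounded by those of $X_1$, and $r_0$ can be chosen independently of $X$. If $H_c\alpha\in\cB$, then $1\le k_{\max}\alpha(X)^2$. It follows that $\ip{B_\mu}{B_\nu}\ge k_{\min}/k_{\max}$, that is, $\|B_\mu-B_\nu\|^2\le2q$. Since $q\to0$ as $\operatorname{diam}X\to0$, part (i) applies.

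\medskip
(iii) Since $\varrho$ has full support, $\cH_\varrho=\{H_c(f\varrho):f\in C(X)\}$ has trivial orthogonal complement and is dense in $\cH$. Let $\mathcal Y$ be the space of finite sums $\sum_j\zeta_j(t)h_j$ with $\zeta_j\in C^1[0,1]$ and $h_j\in\cH_\varrho$. Then $\mathcal Y\cap H^1_0$ is dense in $H^1_0$. Because $\alpha_t\ge\varrho/\sqrt{k_{\max}}$, the curve $\beta+rY$ lies in $\cC$ for $Y\in\mathcal Y$ and small $|r|$. Thus \emph{every interior geodesic is critical}, and $Q=\D^2\En(\beta)$ is nonnegative on $H^1_0$.

Derivatives of families of critical curves are Jacobi fields. Nonconjugacy therefore provides a Jacobi field with $Z_0=0$ and any prescribed $Z_1\in\beta_1^\perp$. The curves $e^{rt}\beta_t$ are critical by \eqref{eq:product}, and they provide one with $Z_0=0$ and $Z_1=\beta_1$. So every value $Z_1\in\cH$ occurs.

Given $g\in L^2([0,1];\cH)$, solve the linear initial value problem
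\[
A\dot w=y+g-Pw,\qquad \dot y=P^*\dot w+Ww,\qquad w_0=y_0=0.
\]
Then $Q(w,z)=\int\ip{g}{\dot z}\,dt$ for all $z\in H_0^1$. Subtracting a Jacobi field, we can arrange that $w\in H^1_0$. Every functional on $H_0^1$ has this form, so the self-adjoint operator representing $Q$ on $H^1_0$ is onto. It is therefore invertible. Being nonnegative, it is coercive. \qed

\subsection{Proof of Theorem~\ref{thm:stability}}

Choose the neighborhood so that its geodesics lie in $\cO$. Put $w=\beta''-\beta'$ and
\[
Q=\int_0^1\D^2\En(\beta'+\theta w)\,d\theta.
\]
This form is coercive on $H^1_0$ and has the shape \eqref{eq:hessian}. Its coefficients are bounded, and $A_t\ge\varepsilon\id$ is Lipschitz in $t$. All constants are uniform in $\beta'$ and $\beta''$.

Let $\chi:[0,1]\to[0,1]$ be Lipschitz and vanish at both endpoints. For $0\le r\le1$, the curves $\beta'+r\chi w$ and $\beta''-r\chi w$ are pointwise convex combinations of $\beta'$ and $\beta''$. They are thus competitors for $\beta'$ and $\beta''$ respectively. Hence $\D\En(\beta')[\chi w]\ge0\ge\D\En(\beta'')[\chi w]$, and so
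\begin{equation}\label{eq:monotone}
Q(w,\chi w)\le0.
\end{equation}
The substitution $w_t\mapsto A_t^{1/2}w_t$ commutes with multiplication by $\chi$. Since $A_t^{\pm1/2}$ are Lipschitz, it preserves the shape \eqref{eq:hessian} and changes the norms of $H^1$ and $\V$ by bounded factors. We may therefore assume that $A_t=\id$.

\medskip
\emph{The uniform bound.} Fix $M>\max(\|w_0\|,\|w_1\|)$, and put
\[
\chi=(1-M/\|w_t\|)_+,\qquad z=\chi w\in H^1_0,\qquad y=w-z,
\]
with $\chi=0$ where $w_t=0$. Then $\|y\|_\infty\le M$. Where $\|w_t\|\le M$ we have $z=0$, and $\dot z=0$ almost everywhere. On the remaining set write $w=\lambda e$ with $\lambda>M$ and $\|e\|=1$. There
\[
\dot y=M\dot e,\qquad \dot z=\dot\lambda e+(\lambda-M)\dot e,\qquad e\perp\dot e.
\]
Consequently $\ip{\dot y}{\dot z}\ge0$ and $\|z\|\|\dot y\|\le M\|\dot z\|$ almost everywhere. The first inequality gives the sign of the leading term of $Q(y,z)$, and the second bounds the term $\ip{Pz}{\dot y}$. The other two terms contain $y$ undifferentiated. By \eqref{eq:monotone},
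\[
C^{-1}\|z\|_{H^1}^2\le Q(z,z)\le-Q(y,z)\le CM\|z\|_{H^1}.
\]
Thus $\|w\|_\infty\le M+\|z\|_\infty\le CM$. Now let $M$ decrease to $\max(\|w_0\|,\|w_1\|)$.

\medskip
\emph{The weighted bound.} Take $\chi=t(1-t)$ in \eqref{eq:monotone}. Integration by parts shows that $\int\dot\chi\ip{\dot w}{w}\,dt=O(\|w\|_\infty^2)$. Hence $[w]^2\le C\|w\|_\infty^2+C\|w\|_\infty[w]$, and so $[w]\le C\|w\|_\infty$. \qed

\section{Proofs for Section~\ref{sec:limits}}\label{app:limits}

Under Assumption~\ref{as:algebra}, let $M_f$ denote multiplication by $f\in\cH$. Its adjoint satisfies $M_f^*H_c\sigma=H_c(f\sigma)$. The norms $\|\cdot\|_\mu$ are then uniformly equivalent to the norm of $\cH^*$. By Lemma~\ref{lem:B} and Theorem~\ref{thm:stability}, the geodesic is a locally Lipschitz map from $\cR\subset\cH^*\times\cH^*$ into $\V$.

\subsection{Proof of Theorem~\ref{thm:ae}}

Let $\mathbb W\supset\V$ be the Hilbert space of curves with squared norm $\|w\|_{L^2}^2+[w]^2$. For fixed reference measures, the geodesic between their tilts by $(u,v)$ is a locally Lipschitz map into $\mathbb W$ on the open set of $(u,v)\in C(X)^2$ that give a regular pair. We apply Theorem~\ref{thm:rademacher} and use $(\mu^u)^{rf}=\mu^{u+rf}$. It follows that almost every regular pair $(\mu,\nu)$, with geodesic $\beta$, has the following property. If $\beta^r$ is the geodesic of $(\mu^{rf},\nu^{rg})$, then
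\begin{equation}\label{eq:gateaux}
(\beta^r-\beta)/r\to L(f,g)\quad\text{in }\mathbb W\text{ as }r\downarrow0,
\end{equation}
where $L$ is linear. Fix such a pair, and let $f,g\in\cH$. We first show that \eqref{eq:gateaux} holds in $\V$.

\medskip
\emph{An $H^1$ bound along tilts.} The endpoints satisfy $\beta_i^r=M^*_{a_i}\beta_i$, where
\[
a_0=\frac{e^{rf}\beta_0}{\mu(e^{rf})\,\beta_0^r},\qquad a_1=\frac{e^{rg}\beta_1}{\nu(e^{rg})\,\beta_1^r}.
\]
These are positive elements of $\cH$, and $\|a_i-1\|=O(r)$ by Lemma~\ref{lem:B}. Put $a_t=(1-t)a_0+ta_1$ and $(N\gamma)_t=M_{a_t}^*\gamma_t$. As an operator on $H^1$, $N=\id+O(r)$. Both $N$ and $N^{-1}$ preserve $\cC$-valued curves.

Let $\gamma=N^{-1}\beta^r$ and $z=\gamma-\beta\in H_0^1$. For small $r$, both $\gamma$ and $\beta^r=N\gamma$ lie in $\cO$. The segment from $\beta$ to $\gamma$ consists of competitors for $\beta$. The segment from $N\gamma$ to $N\beta$ consists of competitors for $\beta^r$. Hence $\D\En(\beta)[z]\ge0\ge\D\En(N\gamma)[Nz]$, and
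\[
C^{-1}\|z\|^2_{H^1}\le\D\En(\gamma)[z]-\D\En(\beta)[z]\le\D\En(\gamma)[z]-\D\En(N\gamma)[Nz]\le Cr\|z\|_{H^1}.
\]
The quotients in \eqref{eq:gateaux} are therefore bounded in $H^1$. Applying the inequality
\[
\|w\|_\infty^2\le\|w\|_{L^2}^2+2\|w\|_{L^2}\|\dot w\|_{L^2}
\]
to their differences shows that they converge uniformly, and hence in $\V$.

\medskip
\emph{General directions.} We have $\mu^{rf}=\mu+r(f-\mu(f))\mu+o(r)$ in $\cH^*$, and likewise for $\nu$. The Lipschitz property gives
\[
\|L(f,g)\|_\V\le C\big(\|(f-\mu(f))\mu\|_\mu+\|(g-\nu(g))\nu\|_\nu\big),
\]
with $C$ independent of $f$ and $g$. So $L$ induces a bounded linear map on a dense subspace of $\T_\mu\times\T_\nu$, and it extends to the whole space. Lemma~\ref{lem:dense} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:interior}}

We use the spaces $\cH_\varrho$ and $\mathcal Y$ of Appendix~\ref{app:regular}. The curve $\beta$ is critical and $\D^2\En(\beta)$ is coercive on $H^1_0$. By the implicit function theorem, all endpoints $(b_0,b_1)\in\cH^2$ near $(\beta_0,\beta_1)$ are joined by a unique critical curve $\tilde\beta$ near $\beta$ in $H^1$. It depends smoothly on the endpoints. Its derivative in the direction $(h_0,h_1)$ is the unique Jacobi field $Z$ with $Z_i=h_i$.

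A critical curve $\gamma$ satisfies
\[
2G_{\gamma_t}\dot\gamma_t=\pi+\int_0^t\nabla_b\ip{G_b\dot\gamma_u}{\dot\gamma_u}\big|_{b=\gamma_u}\,du,
\]
where the constant $\pi\in\cH$ is found by integrating this identity over $t$. The right side is a smooth function of $\gamma\in H^1$ with values in the continuous curves. Hence $\tilde\beta$ is smooth with values in $C^1$, and Lemma~\ref{lem:B} gives the claim for $\tilde\beta$.

For the minimizing geodesic, take $h_i\in\cH_\varrho\cap\beta_i^\perp$, a dense subspace of $\beta_i^\perp$. For small $r$ the points $(\beta_i+rh_i)/\|\beta_i+rh_i\|$ belong to $\cB$. Let $\beta^r$ be the geodesic and $\tilde\beta^r=\beta+rZ+o(r)$ the critical curve that join them.

Given $\delta>0$, choose $Y\in\mathcal Y$ with $Y_i=h_i$ and $\|Y-Z\|_{H^1}\le\delta$. Multiply $\beta+rY$ by the affine function of $t$ that normalizes its endpoints, and call the result $\gamma^r$. This factor is $1+O(r^2)$ because $h_i\perp\beta_i$. For small $r$, the curve $\gamma^r$ is a competitor for $\beta^r$, and all three curves lie in $\cO$. Expanding $\En$ around the critical curve gives
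\[
C^{-1}\|\beta^r-\tilde\beta^r\|_{H^1}^2\le\En(\beta^r)-\En(\tilde\beta^r)\le\En(\gamma^r)-\En(\tilde\beta^r)\le C\big(\delta r+o(r)\big)^2.
\]
Since $\delta$ is arbitrary, $\beta^r=\beta+rZ+o(r)$ in $H^1$.

By Theorem~\ref{thm:stability} and Lemma~\ref{lem:dense}, the geodesic is a Hadamard differentiable $\V$-valued function of its endpoints, tangentially to $\beta_0^\perp\times\beta_1^\perp$. The derivatives in Lemma~\ref{lem:B} map $\T_\mu\times\T_\nu$ into this space, so the chain rule applies. \qed

\subsection{Proof of Proposition~\ref{prop:log}}

\emph{A formula for the logarithmic map.} Let $f\in\cH$, and let $\zeta$ be Lipschitz and vanish at $0$ and $1$. The curve $\beta+r\zeta M_f^*\beta=H_c((1+r\zeta f)\alpha)$ lies in $\cC$ for small $r$ of either sign. Thus $\D\En(\beta)[\zeta M_f^*\beta]=0$. Take $\zeta=(1-t)\min(t/\tau,1)$ and let $\tau\to0$. Since $\beta\in C^1$, we obtain
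\[
\alpha_0(p_0f)=\Psi(\beta)(f),\qquad\text{where}\quad\Psi(\gamma)(f)=-\D\En(\gamma)\big[(1-t)M_f^*\gamma\big].
\]
The $\cH^*$-valued map $\Psi$ is the integral of a smooth function of $(t,\gamma_t,\dot\gamma_t)$ that is a polynomial of degree two in $\dot\gamma_t$. Put $b=\beta_0$. We have $T_bp_0=H_c(p_0\alpha_0/b)$ and $T_b\dot\beta_0=H_c(\dot\beta_0\mu_0/b^2)$. As $T_b$ commutes with $G_b$, every geodesic satisfies
\[
\dot\beta_0\,\mu_0=b^2\,H_c^{-1}(2G_b)^{-1}H_c\big(\Psi(\beta)/b\big).
\]

\emph{Parallel transport.} Let $\Gamma$ be the Christoffel map of $G$. Then $\PT^\gamma=S_1$, where $\dot S_t=-\Gamma_{\gamma_t}(\dot\gamma_t,S_t\,\cdot)$ and $S_0=\id$. The coefficient of this linear equation is a smooth function of $\gamma\in H^1$ with values in $L^1([0,1];\mathcal L(\cH))$. So $\PT^\gamma$ is smooth in $\gamma$, and its derivative at $\beta$ is
\[
w\mapsto-\int_0^1S_1S_t^{-1}\big[(\D_{w_t}\Gamma_{\beta_t})(\dot\beta_t,S_t\,\cdot)+\Gamma_{\beta_t}(\dot w_t,S_t\,\cdot)\big]\,dt.
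\]

\emph{Passing to $\V$.} We have shown that $\Xi$ is the restriction to geodesics of a smooth map on an open subset of $H^1$. Its derivative at $\beta$ has the form
\[
\Xi'w=\mathsf a\,w_0+\int_0^1(\mathsf b_tw_t+\mathsf c_t\dot w_t)\,dt,
\]
with bounded operator coefficients. Under Assumption~\ref{as:algebra}, the functions $F_t$ are bounded in $\cH$ and $G$ is Lipschitz on $\cB$. We can thus take $\omega(\tau)=C\tau$ in \eqref{eq:modulus}. By \eqref{eq:velocity}, $\dot\beta$ is $\frac12$-H\"older, and hence so is $\mathsf c$.

Split $\mathsf c_t$ into $(1-t)\mathsf c_0+t\mathsf c_1$ and a remainder of norm at most $C\sqrt{t(1-t)}$. After integration by parts, the first part contributes at most $C\|w\|_\infty$. The remainder contributes at most $C[w]$. This extends $\Xi'$ to a bounded linear map on $\V$.

For $w=\beta'-\beta$, the Taylor remainder is $O(\|w\|_{H^1}^2)$. For $0<\tau\le\frac12$ we have
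\[
\|\dot w\|^2_{L^2}\le2\tau\|\dot w\|_\infty^2+2[w]^2/\tau.
\]
If $\dot w\ne0$, the choice $\tau=[w]/\|\dot w\|_\infty$ is allowed and gives $\|\dot w\|_{L^2}^2\le4[w]\|\dot w\|_\infty$. The remainder is therefore $O(\|w\|_\V\|w\|_{C^1})=o(\|w\|_\V)$. \qed

\subsection{Proof of Proposition~\ref{prop:nongaussian}}

Let $X=\{-1,1\}^2$ and, for $0<\eta\le\frac14$, let
\[
k(x,x')=1+\tfrac14x_1x_1'+\tfrac14x_2x_2'+\eta\,x_1x_2x_1'x_2'.
\]
This kernel is positive and strictly positive definite. An orthonormal basis of $\cH$ is
\[
(e_0,e_1,e_2,e_3)=(1,\ x_1/2,\ x_2/2,\ \sqrt\eta\,x_1x_2).
\]
Parameterize $\cB$ by $b/\|b\|$, where $b=H_c\alpha$ and $\alpha(x)=\frac14(1+sx_1+yx_2+zx_1x_2)\ge0$. The coordinates of $b$ are $(1,s/2,y/2,\sqrt\eta\,z)$, and the matrix entries of $T_b$ are $\int e_ie_j/b\,d\alpha$. Since $q\le\frac23$, the length element in the variables $(s,y,z)$ extends continuously to $\eta=0$.

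At $\eta=0$, motion in $z$ alone has zero length. If also $s=y=0$, then $J_b$ acts on $(e_1,e_2)$ as $\frac14\left(\begin{smallmatrix}1&z\\z&1\end{smallmatrix}\right)$. The squared speed is then $\varepsilon/8$ times
\[
\frac{5+z}{3-z}\cdot\frac{(\dot s+\dot y)^2}{2}+\frac{5-z}{3+z}\cdot\frac{(\dot s-\dot y)^2}{2}.
\]
For $z=0$ and $(\dot s,\dot y)=(1,0)$ this equals $\frac53$. For $z=\pm\frac12$ and $(\dot s,\dot y)=(1,\mp\frac14)$ it equals $\frac{99}{160}+\frac{225}{224}<\frac53$.

Let $\mu$ and $\nu$ correspond to $(-\delta,0,0)$ and $(\delta,0,0)$, and let $\Sigma$ be the line $\{y=z=0\}$. Join $\mu$ to $\nu$ by the polygonal path through
\[
(-\delta,0,\tfrac12),\quad(0,-\tfrac\delta4,\tfrac12),\quad(0,-\tfrac\delta4,-\tfrac12),\quad(\delta,0,-\tfrac12).
\]
At $\eta=0$ and for small $\delta$, this path is strictly shorter than the part of $\Sigma$ between $\mu$ and $\nu$. It is also strictly shorter than the part of $\Sigma$ between $\mu$ and the boundary point $s=-1$. Fix such a $\delta$, and then fix $\eta>0$ so small that both inequalities persist.

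Suppose that $(\mu,\nu)$ has unique potentials. As $\mu$ has full support, all geodesics have the same initial velocity. The reflection $x_2\mapsto-x_2$ induces an isometry whose fixed set is $\Sigma$, so this velocity is tangent to $\Sigma$. In the interior of the simplex the metric is smooth, geodesics solve the geodesic equation, and $\Sigma$ is totally geodesic. A geodesic in $\cG(\mu,\nu)$ therefore stays on $\Sigma$ until it meets the boundary. By the two length inequalities, it can reach neither the boundary nor $\nu$. This contradiction and Theorem~\ref{thm:distance}(a) prove the claim. \qed

\subsection{Proof of Proposition~\ref{prop:matern}}

Here $\cH=H^2(0,1)$ with an equivalent norm, and primes denote derivatives in $x$. For $f\in C^2[0,1]$ put $\ell(f)=(e^xf)''(1)$. The function $\kappa(x)=(1+|x|)e^{-|x|}$ has a Lipschitz second derivative, and $x\mapsto e^x\kappa(x-y)$ is affine for $x\ge y$. Therefore every signed measure $\sigma$ on $[0,1]$ satisfies
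\begin{equation}\label{eq:ell}
\|H_c\sigma\|_{C^{2,1}[0,1]}\le C\|\sigma\|_{\rm TV},\qquad \ell(H_c\sigma)=0.
\end{equation}

\emph{The Neumann condition.} An interior geodesic is critical, so $\dot p_t=F_t$ in $\cH$, with $F_t$ as in \eqref{eq:force}. In particular, $\beta$ is twice continuously differentiable in time with values in $\cH$. For $t,h\le\frac12$ let $\Delta_h=(\beta_{t+h}-\beta_t)/h$ and $g=(\Delta_h-\Delta_{h/2})''$. Then $\|g\|_{L^2}\le Ch$, and $\operatorname{Lip}g\le C/h$ by \eqref{eq:ell}. Consequently
\[
\sup|g|\le C\big(\|g\|_{L^2}+\|g\|_{L^2}^{2/3}(\operatorname{Lip}g)^{1/3}\big)\le Ch^{1/3}.
\]
Along $h=2^{-j}$, the quotients $\Delta_h$ thus converge to $\dot\beta_t$ in $C^2[0,1]$, uniformly in $t\le\frac12$. Hence $\ell(\dot\beta_t)=0$.

We have $\xi_t=\dot\beta_t+H_c(\xi_t\alpha_t/\beta_t)$ and $p_t=\varepsilon(2\xi_t-\dot\beta_t)$, so $\ell(\xi_t)=\ell(p_t)=0$. A curve that is continuous in $C[0,1]$ and bounded in $C^{2,1}[0,1]$ is continuous in $C^2[0,1]$. It follows successively that $\beta_t$, $\dot\beta_t$, $\xi_t$ and $F_t$ are continuous in $C^2[0,1]$ for $t\le\frac12$. Applying $\ell$ to $p_t-p_0=\int_0^tF_u\,du$ now gives $\ell(F_0)=0$. By \eqref{eq:force} and \eqref{eq:ell}, this means $\ell(\xi_0^2/\beta_0)=0$. For $\phi=\xi_0/\beta_0$, the product rule gives
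\[
\ell(\phi^2\beta_0)=2\phi(1)\ell(\phi\beta_0)-\phi(1)^2\ell(\beta_0)+2e\,\beta_0(1)\phi'(1)^2.
\]
The left side and the first two terms on the right vanish. Thus $\phi'(1)=0$, which is the Neumann condition.

\medskip
\emph{Negligibility.} Let $(\mu,\nu)$ be regular with an interior geodesic $\beta$. For $(u,v)$ near zero in $C(X)^2$, let $\tilde\beta$ be the critical curve of Theorem~\ref{thm:interior} for $(\mu^u,\nu^v)$, and put
\[
\Upsilon(u,v)=\big(R_{\tilde\beta_0}\dot{\tilde\beta}_0/\tilde\beta_0\big)'(1).
\]
This function is $C^1$, by Lemma~\ref{lem:B} and the smooth dependence of $\tilde\beta$ on its endpoints. If the geodesic of $(\mu^u,\nu^v)$ is interior, then it is critical and close to $\beta$. It therefore equals $\tilde\beta$, and $\Upsilon(u,v)=0$.

The derivative of $\Upsilon$ with respect to $v$ at zero is the composition of three bounded maps.
\begin{enumerate}
\item The first is $g\mapsto h=(\id+T_{\beta_1})^{-1}H_c((g-\nu(g))\alpha_1)$. Its range is dense in $\beta_1^\perp$ because $\nu$ has full support.
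\item The second sends $h$ to $\dot Z_0$, where $Z$ is the Jacobi field with $Z_0=0$ and $Z_1=h$. It maps $\beta_1^\perp$ onto $\beta_0^\perp$. Indeed, varying the initial velocity within $\beta_0^\perp$ produces critical curves on the sphere, and hence Jacobi fields with $Z_1\perp\beta_1$.
\item The third is $a\mapsto(R_{\beta_0}a/\beta_0)'(1)$. It is nonzero on $\beta_0^\perp$, because $R_{\beta_0}$ maps this space onto itself and $(x-\int x\,d\mu)\beta_0\in\beta_0^\perp$.
\end{enumerate}
Hence $\D\Upsilon(0)\ne0$.

Fix a Gaussian measure on $C(X)^2$ with full support. Its Cameron--Martin space is dense, so it contains a direction in which $\D\Upsilon(0)$ does not vanish. In a small ball, $\{\Upsilon=0\}$ meets each line in that direction at most once. The conditional measures on such lines have no atoms, so this part of $\{\Upsilon=0\}$ and all its translates are null.

Finally, fix any reference pair, and consider the set of tilts that give a regular pair with an interior geodesic. The preceding argument applies around each of its points. By separability, countably many of the resulting balls cover it. It is therefore Gaussian null. \qed

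\end{document}
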